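# Hybrid-PDP with One Laplace Draw: A Short Proof of the Instance-Specific Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid personalized differential privacy (Hybrid-PDP) gives every record and every user its own privacy budget. Ding, Chen, and Dong showed that any record-level differentially private mechanism can be converted to this model, with error governed by the strictest requirement $\varepsilon_{\min}(D)$ present in the dataset. Their proof analyzes two truncation procedures and compares noisy, penalized scores over a grid of thresholds.

We give a simpler proof, in which the threshold comes from adding one Laplace variable to a smoothed version of $\log\varepsilon_{\min}(D)$. The smoothing allows any record or user to be deleted at a price equal to its budget, so one set inclusion proves privacy at both levels. The result is also stronger: the bound on discarded records loses its doubly logarithmic term, and no lower bound on budgets or bound on user contributions is needed. A short additional argument covers the original algorithm.

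## 1 Introduction

*Differential privacy* (DP) [6] limits the influence of one individual on a published result. The protected unit can be a record, such as a bank transaction, or a user together with all of that user's records. *Personalized DP* (PDP) [1, 8] lets the limit vary between units. *Hybrid-PDP*, introduced by Ding, Chen, and Dong [5], imposes personalized limits on records and users at once.

One can meet all these limits by running a record-DP mechanism with the smallest budget that any possible dataset could require. This wastes accuracy on most datasets. The main theorem of [5] shows that a budget of at least $\varepsilon_{\min}(D)/8$ is available after discarding $\tilde O(1/\varepsilon_{\min}(D))$ records, where $\varepsilon_{\min}(D)$ reflects only the units present in $D$.

The difficulty is that $\varepsilon_{\min}(D)$ is itself private. As shown in [5, Section 5.1], estimating its record-level and user-level parts in turn fails, because each estimate also spends budget at the other level. That paper therefore truncates the data at many thresholds and privately compares the outcomes. This raises the following question:

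> *Can one noisy number supply the threshold while protecting both levels?*

### 1.1 Our Results

We show that it can. Put a price on deleting each record and each user, equal to its privacy budget. Then maximize a multiple of $\log\varepsilon_{\min}$ of the remaining data, minus the price paid. Two observations give the analysis. First, a unit changes this maximum by at most its budget, since one can always pay to delete it. Second, every deletion costs at least $\varepsilon_{\min}(D)$ per record, so the optimal solution deletes few records.

Our contributions are as follows.

- **A simpler proof.** Apart from textbook facts, we use these two observations and one elementary truncation lemma, which replaces Lemmas 9–13 of [5]. There is no prefix-truncation with unequal budgets, no grid of scores, and no composition or union bound over candidate thresholds.

- **A stronger guarantee.** With failure probability $\beta$ and the same downstream budget guarantee as [5], Theorem 2 discards at most
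$$\frac{4\ln(2/\beta)}{\varepsilon_{\min}(D)}\,\log\frac{\hat\varepsilon}{\varepsilon_{\min}(D)}$$
records, where $\hat\varepsilon$ is a public upper bound on $\varepsilon_{\min}$. The running time stays near-linear.

- **The original algorithm.** The theorem in [5] is phrased for a specific algorithm, whose first stage differs from ours. Section 5.4 proves that exact statement too, from the same lemma and one inequality.

## 2 Related Work

In the PDP setting, Sun et al. [11] use truncation for counts and sums. Chen et al. [3] give a general record-level reduction, which estimates the smallest budget present by partitioning the domain according to budgets. The closest work is [5], which contains the only proof of the hybrid theorem that we know of. We keep its doubly-truncation procedure, its two-stage design, and its division of the budget. We replace the threshold selection, and we assume none of its results.

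Our selection rule adapts earlier ideas. Maximizing a value minus a distance is the classical Lipschitz envelope of McShane [9]. On a logarithmic scale, it is the smooth upper bound of Nissim, Raskhodnikova, and Smith [10]. The recursive mechanism of Chen and Zhou [2] defines a threshold by withdrawing participants, bounds the sensitivity of its logarithm, and releases it with shifted Laplace noise in the exponent. Our release step is theirs. Cummings and Durfee [4] use deletions to enforce individual sensitivity bounds for PDP, with a construction that takes exponential time in general.

What we add is the application of such an envelope to $\varepsilon_{\min}$, with records and users priced together. It works because $\varepsilon_{\min}(D)$ is also the lowest price per deleted record.

## 3 Preliminary

### 3.1 Notation

Each user $u\in\mathcal U$ has a domain of records $\mathcal R_u$. These domains are disjoint, and their union $\mathcal R$ has a fixed public order. A dataset is a finite subset of $\mathcal R$.

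A *unit* $x$ is a record or a user. For a record $r$, put $\mathcal R_r=\{r\}$. For any unit $x$, write $D(x)=D\cap\mathcal R_x$, and write
$$D\sim_x E\quad\text{if}\quad D\setminus\mathcal R_x=E\setminus\mathcal R_x .$$
For a user, this relation allows arbitrary insertions, deletions, and replacements of that user's records. It thus includes all neighboring pairs considered in [5].

Throughout, $\log$ has base 2. The distribution $\mathrm{Lap}(s)$ has density $e^{-|z|/s}/(2s)$, so $\Pr[|\mathrm{Lap}(s)|\ge t]=e^{-t/s}$ for $t\ge0$.

### 3.2 Differential Privacy

A mechanism is *$\varepsilon$-record-DP* if inserting or deleting one record changes the probability of any output event by a factor of at most $e^\varepsilon$. Iterating gives *group privacy*: the factor between datasets $D$ and $E$ is at most $e^{\varepsilon|D\triangle E|}$.

For a query $Q$, we are given an algorithm $\mathcal M(D,\varepsilon,\beta)$ that is $\varepsilon$-record-DP for every $\varepsilon>0$. With probability at least $1-\beta$, its output is within $\mathrm{Err}_{\mathcal M}(D,\varepsilon,\beta)$ of $Q(D)$.

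We take this error bound to be nonincreasing in $\varepsilon$, as the proof in [5] implicitly does. The convention serves only to replace the budget actually used by its lower bound $\varepsilon_{\min}(D)/8$.

## 4 Hybrid Personalized Differential Privacy

### 4.1 Definition and Basic Properties

We combine the public record and user budgets $(\Phi_{\rm rec},\Phi_{\rm user})$ into one positive function $\Phi$ on units.

**Definition (Hybrid-PDP [5]).** A mechanism $\mathcal A$ is *$\Phi$-Hybrid-PDP* if, for all units $x$, pairs $D\sim_xE$, and events $Y$,
$$\Pr[\mathcal A(D)\in Y]\le e^{\Phi(x)}\Pr[\mathcal A(E)\in Y].$$

The standard tools [4, 7] carry over, because their proofs concern one pair of datasets at a time.

**Lemma 1 (Laplace noise and composition).**

(i) If $|g(D)-g(E)|\le\Phi(x)$ whenever $D\sim_xE$, then $g(D)+\mathrm{Lap}(s)$ is $(\Phi/s)$-Hybrid-PDP.

(ii) Suppose $\mathcal A_1$ is $\Phi_1$-Hybrid-PDP, and $\mathcal A_2(\cdot,y)$ is $\Phi_2$-Hybrid-PDP for each fixed $y$. Then releasing $y=\mathcal A_1(D)$ and $\mathcal A_2(D,y)$ is $(\Phi_1+\Phi_2)$-Hybrid-PDP.

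Both guarantees persist under post-processing.

*Proof.* Fix $D\sim_xE$. In (i), the two densities have ratio at most $e^{|g(D)-g(E)|/s}$. In (ii), the laws of $y$ are within a factor $e^{\Phi_1(x)}$, and the conditional laws given $y$ are within a factor $e^{\Phi_2(x)}$. Integrating over $y$ gives the claim. For post-processing, take the preimage of the event. ∎

### 4.2 Target: Instance-Specific Error

Let $\hat\varepsilon=\min(\hat\varepsilon_{\rm rec},\hat\varepsilon_{\rm user})$ be the smaller of the public upper bounds on record budgets and user budgets. In our notation, the instance-specific budget of [5] is
$$\varepsilon_{\min}(D)=\min_{x:\,D(x)\neq\emptyset}\frac{\Phi(x)}{|D(x)|}.$$
We set $\varepsilon_{\min}(\emptyset)=\hat\varepsilon$. Then $\varepsilon_{\min}(D)\le\hat\varepsilon$ for every $D$, deleting records never decreases $\varepsilon_{\min}$, and
$$|D(x)|\le\frac{\Phi(x)}{\varepsilon_{\min}(D)}\qquad\text{for every unit }x. \tag{1}$$

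The model in [5] also has public lower bounds $\check\varepsilon_{\rm rec},\check\varepsilon_{\rm user}$ on the budgets, and a limit of $\hat m$ records per user. These give $\varepsilon_{\min}(D)\ge\check\varepsilon:=\min(\check\varepsilon_{\rm rec},\check\varepsilon_{\rm user}/\hat m)$. Our mechanism does not use them. The result to be reproved is the following.

**Theorem A ([5, Theorem 5.2]).** For every $\Phi$, every $\beta\in(0,1)$, and every record-DP mechanism $\mathcal M$ for $Q$, Algorithm 3 of [5] is $\Phi$-Hybrid-PDP. With probability at least $1-\beta$, its output satisfies
$$|\widetilde Q(D)-Q(D)|\le|Q(D)-Q(D')|+\mathrm{Err}_{\mathcal M}\bigl(D',\varepsilon_{\min}(D)/8,\beta/2\bigr) \tag{2}$$
for a subset $D'\subseteq D$ with
$$|D\setminus D'|=O\!\left(\frac{1}{\varepsilon_{\min}(D)}\log(\hat\varepsilon/\check\varepsilon)\log\frac{\log(\hat\varepsilon/\check\varepsilon)}{\beta}\right). \tag{3}$$

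The explicit bound behind (3) in [5] is $16\ell\ln(2\ell/\beta)/\varepsilon_{\min}(D)$, where $\ell=\lceil\log(\hat\varepsilon/\check\varepsilon)\rceil+1$.

## 5 A Hybrid-PDP Framework with One Laplace Draw

Section 5.1 treats truncation at a fixed threshold, Section 5.2 chooses the threshold, and Section 5.3 combines the two. Section 5.4 returns to the original algorithm.

### 5.1 Doubly-truncation: Stability and Maximality

For $\tau>0$, the doubly-truncation $T_\tau(D)$ of [5] is formed as follows. For each user $u$, list the records of $D(u)$ with budget at least $\tau$ in the public order. Keep the first $\lfloor\Phi(u)/\tau\rfloor$ of them, or the whole list if it is shorter.

**Lemma 2 (Stability and maximality).**

(i) If $D\sim_xE$, then $|T_\tau(D)\setminus T_\tau(E)|\le\Phi(x)/\tau$.

(ii) If $A\subseteq D$ and $\varepsilon_{\min}(A)\ge\tau$, then $|T_\tau(D)|\ge|A|$.

*Proof.* (i) If $x$ is a user, the outputs agree outside $\mathcal R_x$, and each has at most $\Phi(x)/\tau$ records inside it. If $x$ is a record with $\Phi(x)<\tau$, the outputs are equal. For any other record, $\Phi(x)/\tau\ge1$, and inserting or deleting one entry of a list removes at most one element from its first $k$ entries, for any $k$.

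(ii) Apply (1) to $A$. Every record of $A(u)$ is on the list of $u$, and $|A(u)|\le\lfloor\Phi(u)/\tau\rfloor$. So each user $u$ keeps at least $|A(u)|$ records. ∎

### 5.2 Threshold Selection: Pricing Deletions

Adding noise directly to $\log\varepsilon_{\min}(D)$ does not work. One record with a tiny budget can move this value a long way, and that record needs the most protection. We therefore allow such a record to be deleted at a correspondingly tiny price.

For a finite set $S$ of units, let
$$D-S=D\setminus\bigcup_{x\in S}\mathcal R_x,\qquad \Phi(S)=\sum_{x\in S}\Phi(x).$$
Set $a=4\ln(2/\beta)$ and define
$$f(D)=\max_S\ \bigl\{\,a\log\varepsilon_{\min}(D-S)-\Phi(S)\,\bigr\}. \tag{4}$$
The maximum is attained, since only the finitely many units with $D(x)\ne\emptyset$ are worth including in $S$. The threshold is
$$\tau=2^{(f(D)+Z)/a\,-\,1/2},\qquad Z\sim\mathrm{Lap}(2). \tag{5}$$

**Theorem 1.** Releasing $\tau$ is $(\Phi/2)$-Hybrid-PDP. With probability at least $1-\beta/2$, both of the following hold:

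(i) $\tau\ge\varepsilon_{\min}(D)/2$;

(ii) $|D\setminus T_\tau(D)|\le K(D):=\dfrac{4\ln(2/\beta)}{\varepsilon_{\min}(D)}\log\dfrac{\hat\varepsilon}{\varepsilon_{\min}(D)}$.

*Proof.* Let $S$ attain the maximum in (4), and put $A=D-S$.

*Privacy.* If $D\sim_xE$, then
$$E-(S\cup\{x\})\subseteq A.$$
Deleting records never decreases $\varepsilon_{\min}$, so the choice $S\cup\{x\}$ gives $f(E)\ge f(D)-\Phi(x)$. By symmetry, $|f(D)-f(E)|\le\Phi(x)$, and Lemma 1(i) applies.

*Utility.* With probability $1-e^{-a/4}=1-\beta/2$, we have $|Z|\le a/2$, and hence
$$f(D)-a\le a\log\tau\le f(D). \tag{6}$$
Comparing $S$ with the empty set in (4) gives
$$a\log\varepsilon_{\min}(D)\le f(D)=a\log\varepsilon_{\min}(A)-\Phi(S). \tag{7}$$
Together, (6) and (7) yield $\varepsilon_{\min}(D)/2\le\tau\le\varepsilon_{\min}(A)$. The lower bound is (i). The upper bound lets us apply Lemma 2(ii). Following it with (1) and (7), we obtain
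$$|D\setminus T_\tau(D)|\le|D\setminus A|\le\sum_{x\in S}|D(x)|\le\frac{\Phi(S)}{\varepsilon_{\min}(D)}\le\frac{a}{\varepsilon_{\min}(D)}\log\frac{\varepsilon_{\min}(A)}{\varepsilon_{\min}(D)}.$$
Since $\varepsilon_{\min}(A)\le\hat\varepsilon$, this proves (ii). ∎

### 5.3 Overall Mechanism

> **Algorithm 1: Hybrid-PDP with one Laplace draw**
>
> **Input:** dataset $D$, record-DP mechanism $\mathcal M$, budgets $\Phi$, failure probability $\beta$.
>
> **Stage 1.** Draw $\tau$ according to (5).
>
> **Stage 2.** Set $D'=T_\tau(D)$ and return $\widetilde Q(D)=\mathcal M(D',\tau/4,\beta/2)$.

**Theorem 2 (Main theorem).** For every $\Phi$, every $\beta\in(0,1)$, and every record-DP mechanism $\mathcal M$ for $Q$, Algorithm 1 is $\Phi$-Hybrid-PDP. For every $D$, with probability at least $1-\beta$, inequality (2) holds and $|D\setminus D'|\le K(D)$.

*Proof.* *Privacy.* Fix any $\tau>0$ and $D\sim_xE$. Applying Lemma 2(i) in both directions gives $|T_\tau(D)\triangle T_\tau(E)|\le2\Phi(x)/\tau$. By group privacy, Stage 2 has privacy loss at most
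$$\frac{2\Phi(x)}{\tau}\cdot\frac\tau4=\frac{\Phi(x)}2.$$
Stage 1 is $(\Phi/2)$-Hybrid-PDP by Theorem 1, so Lemma 1(ii) gives the claim.

*Utility.* The conclusions of Theorem 1 fail with probability at most $\beta/2$. Conditional on any $\tau$, the bound
$$|\widetilde Q(D)-Q(D')|\le\mathrm{Err}_{\mathcal M}(D',\tau/4,\beta/2)$$
fails with probability at most $\beta/2$. When neither fails, $|D\setminus D'|\le K(D)$ and $\tau/4\ge\varepsilon_{\min}(D)/8$. The triangle inequality gives (2). ∎

*Comparison with Theorem A.* Since $\log(\hat\varepsilon/\varepsilon_{\min}(D))\le\ell$, the quantity $K(D)$ is at most a quarter of the explicit bound behind (3), for every choice of parameters. Algorithm 1 therefore has every guarantee asserted in Theorem A. Moreover, $K(D)$ does not depend on $\check\varepsilon$ or $\hat m$.

*Efficiency.* Although (4) ranges over sets of units, it can be evaluated by sorting. For $N=|D|$, Algorithm 1 takes $O(N\log N)$ operations and one call to $\mathcal M$. Appendix A gives the details, which play no part in the privacy or error analysis.

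*Count and distinct count.* For these queries, let $\mathcal M$ be the Laplace mechanism. The two terms in (2) are at most $K(D)$ and $8\ln(2/\beta)/\varepsilon_{\min}(D)$. With probability at least $1-\beta$, the total error is therefore at most
$$\frac{4\ln(2/\beta)}{\varepsilon_{\min}(D)}\log\frac{4\hat\varepsilon}{\varepsilon_{\min}(D)}.$$

### 5.4 The Original Threshold Selection

Theorem 2 does not depend on this subsection. We include it to cover the exact algorithm named in Theorem A. The argument shortens the score comparison of [5] using Lemma 2.

Algorithm 3 of [5] has the same Stage 2 as ours. After undoing its halving of the budgets and doubling of the threshold, its Stage 1 reads as follows. Let $b=2\ell\ln(2\ell/\beta)$, and let $\tau_i=2^{i-1}\check\varepsilon$ for $1\le i\le\ell$. Draw independent $Z_i\sim\mathrm{Lap}(2\ell)$, and let $\tau$ be the candidate $\tau_i$ with the largest score
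$$|T_{\tau_i}(D)|+\frac{Z_i-3b}{\tau_i}.$$

*Proof of Theorem A.* *Privacy.* By Lemma 2(i), $\tau_i|T_{\tau_i}(D)|$ changes by at most $\Phi(x)$ between $x$-neighbors. By Lemma 1, each score is $\Phi/(2\ell)$-Hybrid-PDP, and $\tau$ is $(\Phi/2)$-Hybrid-PDP.

*Utility.* By a union bound, all $|Z_i|<b$ with probability at least $1-\beta/2$. Choose $k$ with $\varepsilon_{\min}(D)/2<\tau_k\le\varepsilon_{\min}(D)$. Lemma 2(ii) gives $T_{\tau_k}(D)=D$, so score $k$ exceeds $|D|-4b/\tau_k$. The winning score is below $|T_\tau(D)|-2b/\tau$. Hence
$$|D\setminus T_\tau(D)|+\frac{2b}{\tau}<\frac{4b}{\tau_k}.$$
Both terms on the left are nonnegative. The first gives $|D\setminus T_\tau(D)|<8b/\varepsilon_{\min}(D)$, which is (3). The second gives $\tau>\tau_k/2$. Consecutive candidates differ by a factor of two, so $\tau\ge\tau_k>\varepsilon_{\min}(D)/2$.

These are the conclusions of Theorem 1 with $8b/\varepsilon_{\min}(D)$ in place of $K(D)$. The proof of Theorem 2 now applies unchanged. ∎

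## 6 Conclusion

The instance-specific guarantee for Hybrid-PDP follows from treating privacy budgets as deletion prices. Records and users then enter the threshold analysis in the same way, and one Laplace draw suffices. The sensitivity bound for $f$ and the bound on $|D\setminus A|$ do not use the assumption that each record has one owner. For the joint-ownership problem raised in [5], the remaining tasks are therefore to find an analogue of Lemma 2 and to evaluate $f$ efficiently.

## Appendix A: Running Time

We count comparisons, budget lookups, real arithmetic (including logarithms and exponentials), and Laplace draws as single operations.

**Lemma 3.** For a dataset with $N\ge2$ records, Algorithm 1 can be implemented with $O(N\log N)$ operations and one call to $\mathcal M$.

*Proof.* For $0<t\le\hat\varepsilon$, let $c(t)$ be the least $\Phi(S)$ such that $\varepsilon_{\min}(D-S)\ge t$. Then
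$$f(D)=\max_{0<t\le\hat\varepsilon}\{a\log t-c(t)\}.$$
The minimization defining $c(t)$ splits over users. List the records $r_1,r_2,\dots$ of a user $u$ by nonincreasing budget, and put
$$w(r_j)=\min\{\Phi(r_j),\ \Phi(u)/j\}.$$
These values are nonincreasing in $j$ and at most $\hat\varepsilon$.

Either we delete $u$ at price $\Phi(u)$, or we delete its records individually. In the second case, keeping $j\ge1$ records requires $\Phi(u)/j\ge t$ and $\Phi(r_j)\ge t$, that is, $w(r_j)\ge t$. So we must delete at least as many records as have $w(r)<t$. Those records are the cheapest ones, and deleting them suffices. Therefore
$$c(t)=\sum_{u:\,D(u)\ne\emptyset}\min\Bigl\{\Phi(u),\sum_{r\in D(u):\,w(r)<t}\Phi(r)\Bigr\}.$$

Rounding $t$ up to the nearest element of $\{w(r):r\in D\}\cup\{\hat\varepsilon\}$ leaves $c(t)$ unchanged. Hence only these at most $N+1$ values need to be tried. Sort them and scan upward, maintaining each user's inner sum and the total. Each record causes one constant-time update, so $f(D)$ takes $O(N\log N)$ operations. One further sort computes $T_\tau(D)$. ∎
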